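# Tests on the components of mixtures with unbounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of size $n$ are drawn from mixtures of a fixed number of densities, with known, varying and well-conditioned weights. For bounded components, Autin and Pouet showed that differences of Besov regularity $s$ are detected at the $L_2$ rate $n^{-2s/(1+4s)}$. We determine what remains of this result without boundedness. The component under test lies in a ball of $L_\kappa$ and the others in a ball of $L_\tau$, where $1\le\tau\le\min(\kappa,2)$; the exponent $1$ means no assumption. For every $s>0$ and every well-conditioned array of weights, we prove a lower bound on the separation rate and construct a test that attains it up to a constant. If $\kappa=\tau$, the rate is $n^{-s/(2s+1/\tau)}$, so boundedness can be weakened to a bound in $L_2$, but to no smaller exponent. If $\kappa>\tau$, the weights can change the exponent of the rate. Two different arrays of weights can even be polynomially worse together than either array used for both samples.

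## 1 Introduction

### 1.1 Varying mixing weights and concentrated components

In a mixture model with varying weights, the subgroup of each individual is missing, but the probability of each subgroup is known. Maiboroda [13] estimated the components by inverting the Gram matrix of these probabilities. Autin and Pouet [1] used this inversion to test whether two populations have the same components. They obtained the rate $n^{-2s/(1+4s)}$, which Butucea and Tribouley [6] had found for a single component, with constants governed by the smallest eigenvalue of the Gram matrices. They later treated unknown regularity [2] and vanishing eigenvalues [3].

The null hypothesis and the variance bounds of [1] require every component to be bounded. This is restrictive in the applications proposed there.

*Social science.* The working time of managers may be spread out, while that of other employees piles up at a few contractual values. One would like to compare the managers of two regions without modelling the other employees.

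*Image analysis.* The grey levels of an object may have a bounded density, while those of the background are almost constant.

A concentrated component creates no bias, since the inversion removes it. It creates noise, which can hide a difference located at the same place. We compute the resulting loss. Suppose, for instance, that the tested component is bounded, that the others are arbitrary, and that the well-conditioned weights keep the probability of the tested component away from $1$. The minimax rate is then

$$
n^{-\frac{s}{1+2s}}\quad(s\ge\tfrac12),\qquad n^{-\frac{2s}{1+6s}}\quad(\tfrac1{10}\le s\le\tfrac12),\qquad n^{-\frac{3s}{2+4s}}\quad(s\le\tfrac1{10}).\tag{1}
$$

Enough nearly pure observations restore the rate of [1]. Theorems 2.1 and 2.2 cover all the intermediate cases, without logarithmic gaps.

Unbounded densities are known to complicate $L_2$ estimation and norm estimation (Birgé [5], Goldenshluger and Lepski [10]). Our methods owe most to the testing of two discrete distributions from i.i.d. samples. There, the $\ell_2$ test of Chan, Diakonikolas, Valiant and Valiant [7] needs only an $\ell_2$ bound. We borrow the use of a pilot sample to locate heavy cells from Diakonikolas and Kane [9]. Hiding a signal behind cells of mass $1/n$ goes back to Batu et al. [4] and Valiant [14]. The last exponent in (1) corresponds to the sample complexity found in [7]. The random-sign priors are those of Ingster's method [11].

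Chaudhuri, Li and Courtade [8] showed that the number of nearly clean observations governs mean estimation under known, unequal contamination probabilities. Their contamination is adversarial and acts through bias. To our knowledge, the dependence of the $L_2$ testing rate on integrability and on the weights described here is new.

Section 2 presents the test and the two bounds, and Section 3 gives examples. Section 4 lists open questions. The proofs are in Section 5 and the Appendix.

### 1.2 Wavelet framework

Let $\phi$ and $\psi$ be a bounded scaling function and wavelet, supported in $[-L,L)$ for an integer $L$, with $\int\psi=0$. Put $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$, and define $\psi_{jk}$ likewise. We assume that $\{\phi_{jk},\psi_{j'k}:j'\ge j,\ k\in\mathbb Z\}$ is an orthonormal basis of $L_2(\mathbb R)$ for each $j\ge0$.

Both $\phi_{jk}$ and $\psi_{jk}$ vanish outside the *cell* $I_{jk}=[2^{-j}(k-L),2^{-j}(k+L))$. Each point lies in $2L$ cells of level $j$. As in [1],

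$$
\mathcal B^s_{2,\infty}(R)=\Big\{h\in L_2(\mathbb R):\ \sup_{j\ge0}2^{2js}\sum_{j'\ge j}\sum_k\Big(\int h\psi_{j'k}\Big)^2\le R\Big\}.
$$

### 1.3 Mathematical description of the testing problem

Index the two samples by disjoint sets $\mathcal Y$ and $\mathcal Z$, each of size $n$. We observe independent variables $W_i$ with densities

$$
f_i=\sum_{u=1}^M\omega_u(i)p_u\quad(i\in\mathcal Y),\qquad f_i=\sum_{u=1}^M\omega_u(i)q_u\quad(i\in\mathcal Z).
$$

Here $M\ge2$, and the probability vectors $\omega(i)$ are known and may depend on $n$. We call

$$t_i=1-\omega_1(i)$$

the *impurity* of observation $i$.

Fix $s>0$, $R\ge3$, $\tau\in[1,2]$ and $\kappa\in[\tau,\infty]$. The unknown densities on $\mathbb R$ satisfy

$$
\|p_1\|_\kappa,\ \|q_1\|_\kappa\le R,\qquad \|p_u\|_\tau,\ \|q_u\|_\tau\le R\quad(u\ge2).
$$

Within this class, we test

$$
\Theta_0=\{p_1=q_1\}\quad\text{against}\quad\Theta_1(\rho)=\{p_1-q_1\in\mathcal B^s_{2,\infty}(R),\ \|p_1-q_1\|_2\ge\rho\}.
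$$

Corollary 2.1 treats the simultaneous test of all components considered in [1].

*The minimax setting.* The risk of a test $\Delta$ is

$$
\mathcal R(\Delta,\rho)=\sup_{\Theta_0}\mathbb P(\Delta=1)+\sup_{\Theta_1(\rho)}\mathbb P(\Delta=0).
$$

A sequence $r_n$ is the minimax rate if, for each $\gamma\in(0,1)$, there are positive constants $c_\gamma,C_\gamma$ such that, for large $n$,

$$\inf_\Delta\mathcal R(\Delta,C_\gamma r_n)\le\gamma<\inf_\Delta\mathcal R(\Delta,c_\gamma r_n).$$

*Hypothesis on the model.* For a set of indices $\mathcal I$, let $\Gamma_{\mathcal I}=\sum_{i\in\mathcal I}\omega(i)\omega(i)^*$. We keep the assumption of [1].

**HYP-1.** The eigenvalues of $\Gamma_{\mathcal Y}$ and $\Gamma_{\mathcal Z}$ are at least $Kn$, for a fixed $K\in(0,1)$.

Unless stated otherwise, $C$ denotes a constant depending only on $s,R,\tau,\kappa,M,K$ and the wavelets. Its value may change from line to line.

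## 2 Nonparametric test procedure

### 2.1 Definition of the test procedure

*The resolution level.* For $x\ge1$, put

$$
v_i(x)=\frac{x^{1/\kappa}+t_i\,x^{1/\tau}}{\sqrt x},\qquad N_{\mathcal I}(x)=\sum_{i\in\mathcal I}\frac1{v_i(x)},\qquad S_{\mathcal I,\mathcal J}(x)=\sum_{i\in\mathcal I}\sum_{l\in\mathcal J}\frac1{1+v_i(x)v_l(x)}.
$$

The numerator of $v_i(x)$ is the order of the height that $f_i$ can reach on a set of measure $1/x$. Let

$$
\theta=1\ \text{ if }\kappa\le2,\qquad\theta=\min\Big\{1,\frac{2s}{1-2/\kappa}\Big\}\ \text{ if }\kappa>2.
$$

For $D\ge1$, put $y_D=\max(1,D/n)^\tau$ and

$$
\mathcal E(D)=\min_{\mathcal I,\mathcal J\in\{\mathcal Y,\mathcal Z\}}\ \min\Big\{\min_{1\le x\le D^\theta}N_{\mathcal I}(x)^2,\ \ S_{\mathcal I,\mathcal J}(y_D)\Big\}.\tag{2}
$$

This quantity is the effective number of pairs of observations at resolution $1/D$. Define

$$
j_n=\max\{j\ge0:\ \mathcal E(2^j)\ge2^{j(1+4s)}\},\qquad r_n=2^{-j_ns}.\tag{3}
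$$

Since $v_i(1)\ge1$ and $v_i(x)\le2x^{1/\tau-1/2}$, we have $n^2/(5D)\le\mathcal E(D)\le n^2$. Hence $j_n$ exists for $n\ge3$, and $r_n\to0$ uniformly in the weights.

Except in the proofs of the lower bound, the corollaries and the examples, we write

$$
D=2^{j_n},\quad\mathcal E=\mathcal E(D),\quad\beta=D/n,\quad y=y_D,\quad\phi_k=\phi_{j_nk},\quad I_k=I_{j_nk}.
$$

Thus $D/\mathcal E\le r_n^4$.

*Removing the other components.* Lemma 6.1 gives disjoint blocks $\mathcal Y_0,\mathcal Y_1,\mathcal Y_2\subset\mathcal Y$ and $\mathcal Z_0,\mathcal Z_1,\mathcal Z_2\subset\mathcal Z$, which depend only on the weights. The observations in $\mathcal Y_0\cup\mathcal Z_0$ form the *pilot sample*. Put $\mathcal A_h=\mathcal Y_h\cup\mathcal Z_h$ for $h=1,2$. If $i$ lies in a block $\mathcal I$, define

$$
\xi_{ik}=\pm\Big[\phi_k(W_i)+(e_1-\omega(i))^*\,\Gamma_{\mathcal I}^{-1}\sum_{l\in\mathcal I}\omega(l)\phi_k(W_l)\Big].
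$$

Here $e_1=(1,0,\dots,0)^*$, and the sign is $+$ in $\mathcal Y$ and $-$ in $\mathcal Z$. Taking expectations gives

$$
\mathbb E\xi_{ik}=\int p_1\phi_k\quad(i\in\mathcal Y),\qquad\mathbb E\xi_{ik}=-\int q_1\phi_k\quad(i\in\mathcal Z).\tag{4}
$$

*Weighting the pairs.* Let $X_k$ be the number of pilot observations in $I_k$. Put

$$
\hat x_k=D\ \text{ if }\kappa\le2,\qquad\hat x_k=\max(1,\beta X_k)^\tau\ \text{ if }\kappa>2.
$$

Given a constant $\Lambda\ge1$, we classify the cells and define weights $w_k(i,l)$ on $\mathcal A_1\times\mathcal A_2$.

- A cell is *discarded* if $\hat x_k>\Lambda D^\theta$. Then $w_k=0$.
- A remaining cell is *sparse* if $\kappa>2$, $D>n$ and $X_k\le1$. Then $w_k(i,l)\propto1/(1+v_i(y)v_l(y))$.
- Every other cell is *regular*. Then $w_k(i,l)\propto1/(v_i(\hat x_k)v_l(\hat x_k))$.

In the last two cases, $w_k$ is normalized to have sum $1$ on each of the four sets $\mathcal I\times\mathcal J$ with $\mathcal I\in\{\mathcal Y_1,\mathcal Z_1\}$ and $\mathcal J\in\{\mathcal Y_2,\mathcal Z_2\}$. For a constant $\vartheta>0$, the statistic and the test are

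$$
T=\sum_k\sum_{i\in\mathcal A_1}\sum_{l\in\mathcal A_2}w_k(i,l)\,\xi_{ik}\xi_{lk},\qquad\Delta_n^*=\mathbf 1\{T>\vartheta r_n^2\}.
$$

### 2.2 Properties of the test statistic

Put $d_k=\int(p_1-q_1)\phi_k$ and $Q=\sum_kd_k^2$. Let $Q'$ be the same sum restricted to the discarded cells. In both propositions, HYP-1 holds, $p_1-q_1\in L_2$ and $n$ is large.

**Proposition 2.1.** *We have $\mathbb E[T\mid\text{pilot}]=Q-Q'$. If $\Lambda$ exceeds a suitable constant, then*

$$\mathbb EQ'\le\Lambda^{-1/4}Q+Cr_n^2.$$

**Proposition 2.2.** *We have*

$$\mathbb E\,\mathrm{Var}(T\mid\text{pilot})\le C\Lambda\,(r_n^4+Qr_n^2).$$

### 2.3 Minimax performance of the test procedure

The following theorems hold in the setting of Section 1.3, with $r_n$ given by (3). Their constants depend only on $\gamma,s,R,\tau,\kappa,M,K$ and the wavelets. In particular, they are uniform in the weights.

**Theorem 2.1 (Upper bound).** *Let $0<\gamma<1$. There are $\Lambda,\vartheta,C_\gamma$ and $n_0$ such that, for $n\ge n_0$ and all weights satisfying HYP-1,*

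$$\mathcal R(\Delta_n^*,C_\gamma r_n)\le\gamma.$$

**Theorem 2.2 (Lower bound).** *Let $0<\gamma<1$. There are $c_\gamma>0$ and $n_0$ such that, for $n\ge n_0$ and all weights,*

$$\inf_\Delta\mathcal R(\Delta,c_\gamma r_n)>\gamma.$$

*This remains true if both hypotheses also require $p_u=q_u$ for all $u\ge2$.*

Thus (3) is the minimax rate under HYP-1. The case $\kappa=\tau$ shows how far the boundedness assumption of [1] can be relaxed.

**Corollary 2.1.** *Assume HYP-1, and let all $2M$ components have $L_\tau$ norm at most $R$, where $1\le\tau\le2$. Test $p_u=q_u$ for all $u$ against the alternative that all the differences lie in $\mathcal B^s_{2,\infty}(R)$ and $\max_u\|p_u-q_u\|_2\ge\rho$. The minimax rate is*

$$n^{-\frac{s}{2s+1/\tau}}.$$

For $\tau=2$ this is the rate of [1]. For $\tau=1$ it is the usual rate of estimation, $n^{-s/(1+2s)}$.

### 2.4 Discussion about the role of the weights

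The two terms of (2) correspond to two different obstacles.

The term $N_{\mathcal I}$ comes from a difference placed on a known set of measure $1/x$, where the components are as high as allowed. It can affect the rate for every $s$. The restriction $x\le D^\theta$ says that this set is large enough to contain a cell and to carry a difference of norm $D^{-s}$.

The term $S_{\mathcal I,\mathcal J}$ comes from peaks of mass about $1/n$, which the data cannot locate. It matters only for $s<1/4$. Indeed, if $s\ge1/4$, only levels with $2^j\le n$ can satisfy the inequality in (3), and $S_{\mathcal I,\mathcal J}(1)\asymp n^2$.

The next corollaries evaluate (3) for two families of weights. Their implied constants also depend on the assumptions made on the $t_i$.

**Corollary 2.2 (Few nearly pure observations).** *Assume HYP-1 and $\sum_i1/t_i=O(n)$. For every $s>0$,*

$$
r_n\asymp\max\Big\{n^{-\frac{2s}{1+4s+\theta(2/\tau-1)}},\ \ n^{-\frac{(4-\tau)s}{3-\tau+4s}}\Big\}.
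$$

*For $\kappa=\infty$ and $\tau=1$, this is (1).*

**Corollary 2.3 (Many nearly pure observations).** *Assume HYP-1 and $s\ge1/4$. Suppose that, in each sample, the $i$-th smallest impurity is of order $(i/n)^{1/\alpha}$ uniformly in $i$, where $0<\alpha<1$. Then*

$$
r_n\asymp n^{-\frac{2s}{1+4s+\theta(2/\varrho-1)_+}},\qquad\text{where}\quad\frac1\varrho=\frac\alpha\tau+\frac{1-\alpha}\kappa.
$$

In Corollary 2.3, the weights interpolate between the two integrability exponents, and the rate of [1] survives exactly when $\varrho\ge2$. For a bounded component mixed with arbitrary ones, the condition is $\alpha\le1/2$. In other words, the number of impurities below $t$ must be at least of order $n\sqrt t$.

## 3 Examples of mixture models

In both examples $M=2$, $\kappa=\infty$ and $\tau=1$. The weights are then determined by the impurities, and

$$1+v_i(x)v_l(x)\asymp1+xt_it_l.$$

**Example 3.1 (Equal Gram matrices).** Let $8$ divide $n$, and let $s\ge1/2$. In the first design, each sample has impurities $0,\frac12,1$ in proportions $\frac18,\frac34,\frac18$. In the second, each has impurities $\frac14,\frac34$ in equal proportions. In both designs the Gram matrices equal

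$$\frac n{16}\begin{pmatrix}5&3\\3&5\end{pmatrix}.$$

In the first design the pure observations give $\mathcal E(D)\ge n^2/128$, so the rate is $n^{-2s/(1+4s)}$. In the second, Corollary 2.2 gives $n^{-s/(1+2s)}$.

**Example 3.2 (Two arrays that are worse together).** Let $s=1/32$ and $m=n^{1/10}$. Consider the following arrays, with counts rounded down.

| Array | First group | Second group | Remaining indices |
|---|---|---|---|
| A | $n/3$ indices with $t_i=m^{-1}$ | $n/m^2$ indices with $t_i=m^{-5}$ | $t_i=1$ |
| B | $n/3$ indices with $t_i=1/2$ | $n/m$ indices with $t_i=m^{-3}$ | $t_i=1$ |

The first and last groups ensure HYP-1 with an absolute constant $K$ for large $n$. Write $D=nm^\ell$. The condition $\mathcal E(D)\ge D^{9/8}$ forces $\ell<8$. Summing over pairs of groups gives, for $5\le\ell\le8$,

$$
S_{A,A}(y_D)\asymp S_{B,B}(y_D)\asymp n^2m^{-\max(2,\ell-4)},\qquad S_{A,B}(y_D)\asymp n^2m^{-\min(3,\ell-3)}.
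$$

The terms $N^2$ in (2) are at least $n^2/(4D^{1/16})$, which is of larger order.

If both samples use A, or both use B, the relation $\mathcal E(D)\asymp D^{9/8}$ gives $\ell=6$ and $r_n\asymp n^{-34/680}$. If one uses A and the other B, it gives $\ell=94/17$ and $r_n\asymp n^{-33/680}$. So the rate cannot be found by assessing each array separately and keeping the worse one, as one does with eigenvalues.

## 4 Open questions

The test uses $s$, $\kappa$ and $\tau$, and we do not know the cost of adapting to them. We have also given all the untested components the same exponent. With three or more exponents, the impurity would have to be replaced by a finer description of the weights. Finally, $K$ is fixed here. It would be interesting to combine unbounded components with the ill-conditioned weights of [3].

## 5 Proofs of main results

### 5.1 Proofs of Propositions and Corollaries

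Introduce the rescaled cell masses

$$
b_k=D\int_{I_k}(p_1+q_1),\qquad B_k=D\int_{I_k}\sum_{u=1}^M(p_u+q_u),\qquad u_{ik}=b_k+t_iB_k.
$$

Cells with $B_k=0$ contribute nothing and are ignored. Since $|\phi_k|\le C\sqrt D$,

$$
d_k^2\le Cb_k^2/D,\qquad(\mathbb E\xi_{ik})^2\le Cb_k^2/D.\tag{5}
$$

For fixed $n$, the partial sums over $k$ in $T$ are uniformly bounded. Moment computations for finitely many cells therefore pass to the limit.

*Proof of Proposition 2.1.* The observations in $\mathcal A_1$, in $\mathcal A_2$ and in the pilot sample are independent. By (4) and the normalization of $w_k$, each cell that is not discarded has conditional expectation $d_k^2$. This proves the first statement.

No cell is discarded when $\kappa\le2$, so let $\kappa>2$. Call a cell *heavy* if $B_k^\tau>\sqrt\Lambda D^\theta$. By Markov's inequality and (15), a cell that is not heavy is discarded with probability at most

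$$B_k(\Lambda D^\theta)^{-1/\tau}\le\Lambda^{-1/(2\tau)}\le\Lambda^{-1/4}.$$

By (13), there are at most $C\Lambda^{-1/2}D^{1-\theta}$ heavy cells. If $\theta=1$ and $\Lambda$ is large, there are none. If $\theta<1$, then (5), (13) and Hölder's inequality give

$$
\sum_{k\text{ heavy}}d_k^2\le CD^{-1}D^{2/\kappa}D^{(1-\theta)(1-2/\kappa)}=CD^{-\theta(1-2/\kappa)}=Cr_n^2.\qquad\square
$$

*Proof of Proposition 2.2.* Condition on the pilot sample. The centred statistic is the sum of a bilinear term and two linear terms in the centred $\xi_{ik}$. Apply Lemma 6.2 once to each linear term. Apply it twice to the bilinear term, first conditionally on $\mathcal A_2$. The conditional variance is then at most

$$
C\sum_k\Big[\sum_{i,l}w_k(i,l)^2u_{ik}u_{lk}+\sum_{i\in\mathcal A_1}u_{ik}\Big(\sum_{l\in\mathcal A_2}w_k(i,l)\,\mathbb E\xi_{lk}\Big)^2\Big],\tag{6}
$$

plus the second term with $\mathcal A_1$ and $\mathcal A_2$ exchanged, which is handled identically.

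*Regular cells.* Here $w_k(i,l)=w_{ik}w_{lk}$, where $w_{ik}=1/(v_i(\hat x_k)N_{\mathcal I}(\hat x_k))$ for $i$ in a block $\mathcal I$. The inner sum in the second term of (6) equals $w_{ik}d_k$. The cell therefore contributes at most $C(V_k^2+d_k^2V_k)$, where

$$V_k=\sum_{i\in\mathcal A_1\cup\mathcal A_2}w_{ik}^2u_{ik}.$$

Put $g_k=b_k\hat x_k^{1/2-1/\kappa}+B_k\hat x_k^{1/2-1/\tau}$. Then $u_{ik}\le g_kv_i(\hat x_k)$, and Lemma 6.1(b) gives $V_k\le16g_k\sqrt{\Lambda/\mathcal E}$. We claim that

$$\mathbb E\sum_{k\text{ regular}}g_k^2\le CD.\tag{7}$$

If $\kappa\le2$, then $\hat x_k=D$. The claim follows from (13), because $\|b\|_{\ell_2}\le\|b\|_{\ell_\kappa}$ and $\|B\|_{\ell_2}\le\|B\|_{\ell_\tau}$.

If $\kappa>2$, a regular cell has $\beta\le1$ or $X_k\ge2$. In either case,

$$
\big(\beta(1+X_k)/2\big)^\tau\le\hat x_k\le1+(\beta X_k)^\tau\mathbf 1\{X_k\ge2\}.
$$

Use the upper bound, (15) and Jensen's inequality for the term of $g_k$ containing $b_k$. Use the lower bound and (16), with $a=2-\tau$, for the other term. The left side of (7) is then at most

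$$C\sum_k\big(b_k^2+b_k^2B_k^{\tau(1-2/\kappa)}+B_k^\tau\big),$$

which is at most $CD$ by (13) and (14).

It follows that $\mathbb E\sum V_k^2\le C\Lambda D/\mathcal E\le C\Lambda r_n^4$. Since $\sum d_k^2V_k\le Q(\sum V_k^2)^{1/2}$, the regular cells satisfy the required bound.

*Sparse cells.* Now $\kappa>2$, $\beta>1$ and $y=\beta^\tau$. The weights $w(i,l)$ depend neither on $k$ nor on the pilot sample. Put $a=1-\tau+\tau/\kappa$ and $\pi_k=\mathbb P(X_k\le1)$. Lemma 6.3 gives

$$
\sum_kb_k^2\le CD,\qquad\sum_k\pi_kb_kB_k\le CD(1+\beta^a),\qquad\sum_k\pi_kB_k^2\le CD\beta^{2-\tau}.
$$

For the middle bound, use $\pi_k\le C(\beta/B_k)^a$ if $a\ge0$, and $B_k\le1+B_k^{1-a}$ if $a<0$. Then apply (14), noting that $1-a=\tau(1-1/\kappa)$.

Since $v_i(y)v_l(y)\ge(t_i+t_l)\beta^a+t_it_l\beta^{2-\tau}$, these bounds imply

$$\sum_k\pi_ku_{ik}u_{lk}\le CD\,(1+v_i(y)v_l(y)).$$

By the choice of $w$ and Lemma 6.1(c), the first term of (6) contributes at most $CD/\mathcal E$ in expectation.

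For the second term, the row sums $\sum_lw(i,l)$ add up to $4$, and each is at most $10n/\mathcal E$. Their squares thus add up to at most $40n/\mathcal E$. Using (5), $u_{ik}\le2B_k$ and $\pi_kB_k\le C\beta$, the expected contribution is at most

$$
\frac{Cn}{\mathcal E}\sum_k\pi_kB_k\frac{b_k^2}D\le\frac{Cn\beta}{\mathcal E}=\frac{CD}{\mathcal E}\le Cr_n^4.\qquad\square
$$

*Proof of Corollary 2.1.* Take $\kappa=\tau$, so that $\theta=1$ and $v_i(x)\asymp x^{1/\tau-1/2}$. Only values $D\le n^2$ matter in (3), and for them $y_D\le D$. Hence $\mathcal E(D)\asymp n^2D^{1-2/\tau}$ and $r_n\asymp n^{-s/(2s+1/\tau)}$.

For the upper bound, apply Theorem 2.1 to each component with $\gamma/M$, and reject if any of the $M$ tests rejects. The last sentence of Theorem 2.2 gives the lower bound. $\square$

*Proof of Corollary 2.2.* We have $t_ix^{1/\tau-1/2}\le v_i(x)\le2x^{1/\tau-1/2}$. So $N_{\mathcal I}(x)^2$ and $S_{\mathcal I,\mathcal J}(x)$ are both of order $n^2x^{1-2/\tau}$, and

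$$\mathcal E(D)\asymp n^2\min\{D^{-\theta(2/\tau-1)},\ (n/D)^{2-\tau}\}.$$

Substitution in (3) gives the result. $\square$

*Proof of Corollary 2.3.* For $B\ge1$, comparison with an integral shows that $\sum_i(1+Bt_i)^{-1}=O(nB^{-\alpha})$ in each sample. If $B^\alpha\le n$, the $\lfloor nB^{-\alpha}\rfloor$ smallest impurities give a matching lower bound. Taking $B=x^{1/\tau-1/\kappa}$, we obtain $N_{\mathcal I}(x)=O(nx^{1/2-1/\varrho})$, with a matching lower bound when $x^{1/\varrho}\le n$.

Put $D_*=n^{2/(1+4s+\theta(2/\varrho-1)_+)}$. Then $D_*\le n$ and $D_*^{\theta/\varrho}\le n$. Thus $\mathcal E(D)=O(n^2D^{-\theta(2/\varrho-1)_+})$ for all $D$, with a matching lower bound for $D\le D_*$. Hence $2^{j_n}\asymp D_*$. $\square$

### 5.2 Proofs of Theorems

*Proof of Theorem 2.1.* Choose $\Lambda$ large enough for Proposition 2.1, with $2\Lambda^{-1/4}\le\gamma/4$. Under the null hypothesis $Q=0$. Chebyshev's inequality, applied conditionally on the pilot sample, bounds the first type error by $C\Lambda/\vartheta^2$. Choose $\vartheta$ so that this is at most $\gamma/2$.

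Under the alternative, the Besov condition gives $Q\ge(C_\gamma^2-R)r_n^2$. Take $C_\gamma$ large enough that $Q\ge4\vartheta r_n^2$. If the test accepts, then either $Q'>Q/2$, or $T$ is at distance at least $Q/4$ from its conditional mean. By the two propositions, the second type error is at most

$$
2\Lambda^{-1/4}+\frac{Cr_n^2}Q+C\Lambda\Big(\frac{r_n^4}{Q^2}+\frac{r_n^2}Q\Big).
$$

This is at most $\gamma/2$ when $C_\gamma$ is large. $\square$

*Proof of Theorem 2.2.* In this proof $j=j_n+1$, $D=2^j$, $I_k=I_{jk}$, $y=y_D$ and $r=D^{-s}=2^{-s}r_n$. By (3),

$$r^4\mathcal E(D)\le D.\tag{8}$$

We construct priors on $\Theta_0$ and $\Theta_1(cr)$, for a small constant $c>0$, whose induced laws are at total variation distance less than $1-\gamma$. This proves the theorem with $c_\gamma=2^{-s}c$.

Let $\mathcal T$ index $\lfloor D/(2L)\rfloor$ disjoint cells contained in $[0,1)$. For large $n$, $|\mathcal T|\ge D/(4L)$. Given a nonempty $\mathcal K\subset\mathcal T$ and independent uniform signs $\zeta_k$, put

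$$h=\delta\sum_{k\in\mathcal K}\zeta_k\psi_{jk},\qquad\delta=cr/\sqrt{|\mathcal K|}.$$

Then $\int h=0$ and $\|h\|_2=cr$. Both $h$ and $2h$ lie in $\mathcal B^s_{2,\infty}(R)$ if $4c^2\le R$.

**Case A: $N_{\mathcal I}(x)^2\le5\mathcal E(D)$ for some sample $\mathcal I$ and some $x\in[1,D^\theta]$.**

By symmetry, assume $\mathcal I=\mathcal Z$. Choose $\mathcal K$ of size $\lceil|\mathcal T|/x\rceil$, and let $U$ be the union of its cells. Its measure satisfies $|U|\le1/x+2L/D\le3L/x$. For $a\in\{\kappa,\tau\}$, define

$$
\nu_a=\frac{x^{1/a}}{3L}\mathbf 1_U+\Big(1-\frac{x^{1/a}|U|}{3L}\Big)\mathbf 1_{[1,2)}.
$$

This is a density with $\|\nu_a\|_a\le2$. Take $p_1=\nu_\kappa$, and $p_u=q_u=\nu_\tau$ for $u\ge2$. Let $q_1=p_1$ under the null hypothesis, and $q_1=p_1+h$ under the alternative.

The definition of $\theta$ gives $rx^{1/2-1/\kappa}\le1$. Hence $\|h\|_\infty\le Ccr\sqrt x\le Ccx^{1/\kappa}$. For small $c$, we get $|h|\le p_1/2$, so $q_1$ is a density with $\|q_1\|_\kappa\le3$.

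Under the null hypothesis, $f_i$ is equal on $U$ to a constant $F_i\ge\sqrt x\,v_i(x)/(6L)$. Let $\zeta'$ be an independent copy of $\zeta$. The second moment of the likelihood ratio is

$$
\mathbb E\prod_{i\in\mathcal Z}\Big(1+\frac{(1-t_i)^2\delta^2}{F_i}\sum_{k\in\mathcal K}\zeta_k\zeta'_k\Big)\le\exp\Big\{\frac{|\mathcal K|\delta^4}2\Big(\frac{6LN_{\mathcal Z}(x)}{\sqrt x}\Big)^2\Big\}\le e^{360L^3c^4}.
$$

We used $1+z\le e^z$, $\cosh z\le e^{z^2/2}$, $x|\mathcal K|\ge D/(4L)$ and (8). The total variation distance is therefore less than $1-\gamma$ for small $c$.

**Case B: Case A does not hold.**

Then $\mathcal E(D)=S_{\mathcal I,\mathcal J}(y)$ for some samples $\mathcal I,\mathcal J$. Moreover $\beta=D/n>1$, since otherwise $y=1$ and $S_{\mathcal I,\mathcal J}(1)\ge n^2/5\ge N_{\mathcal I}(1)^2/5$. Thus $y=\beta^\tau$. Write $v_i=v_i(y)$.

*Step 1: the priors.* Take $\mathcal K=\mathcal T$, so that $\|h\|_\infty\le Ccr\le1/4$ for small $c$. Fix $\varepsilon\in(0,1/4]$. Let $\eta_k$, $k\in\mathcal T$, be independent Bernoulli variables with parameter $\varepsilon/y$, independent of $\zeta$. Let $U$ be the union of the cells with $\eta_k=1$. Then

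$$\mathbb E|U|\le\frac\varepsilon y,\qquad\mathrm{Var}\,|U|\le\frac{2L\varepsilon}{Dy}.\tag{9}$$

The event $G=\{|U|\le1/(2y)\}$ has probability at least $1-2\varepsilon$. On $G$, define for $a\in\{\kappa,\tau\}$

$$\nu_a=\tfrac12\mathbf 1_{[0,2)}+y^{1/a}\big(\mathbf 1_U-|U|\,\mathbf 1_{[1,2)}\big).$$

Outside $G$, put $\nu_a=\frac12\mathbf 1_{[0,2)}$. In both cases $\nu_a$ is a density with $\|\nu_a\|_a\le2$. Take

$$p_1=\nu_\kappa+z_{\mathcal Y}h,\qquad q_1=\nu_\kappa+z_{\mathcal Z}h,\qquad p_u=q_u=\nu_\tau\quad(u\ge2),$$

where $(z_{\mathcal Y},z_{\mathcal Z})$ is chosen as follows.

| Samples attaining the minimum | Null | Alternative |
|---|---|---|
| $\mathcal I=\mathcal J=\mathcal Y$ | $(0,0)$ | $(1,0)$ |
| $\mathcal I=\mathcal J=\mathcal Z$ | $(0,0)$ | $(0,1)$ |
| $\mathcal I\ne\mathcal J$ | $(1,1)$ | $(1,-1)$ |

Since $|h|\le\nu_\kappa/2$, these priors are supported in $\Theta_0$ and $\Theta_1(cr)$.

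*Step 2: a Poisson experiment.* Add $n$ auxiliary indices with $t_i=1$ and $f_i=\nu_\tau$. For each of the $3n$ indices, observe an independent Poisson process $\Pi_i$ with intensity $\lambda f_i$, where $\lambda>4$ is a constant. We show that these processes can simulate the original data, even if all the impurities are different.

Number one sample so that $t_1\le\dots\le t_n$. List the points of $\Pi_1$, then those of $\Pi_2$, and so on, in random order within each process. Suppose that $\Pi_1,\dots,\Pi_i$ together contain at least $i$ points, for every $i$. The $i$-th listed point then has density $f_l$ for some $l\le i$. Replace it by an unused auxiliary point with probability $(t_i-t_l)/(1-t_l)$, taken as $0$ if $t_l=1$. The result has density $f_i$. Do the same for the other sample.

The law of the total counts does not depend on the components. Given these counts, the simulated observations are independent, and they use at most $2n$ auxiliary points. A Poisson variable with mean $\mu$ is at most $z$ with probability at most $e^{z-\mu/2}$. The counts are therefore insufficient with probability at most

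$$\varphi(\lambda)=2\sum_{i\ge1}e^{-i(\lambda/2-1)}+e^{-(\lambda/2-2)}.$$

So the distance between the original laws is at most $2\varphi(\lambda)$ plus the distance in the Poisson experiment. Note that $\varphi(\lambda)\to0$ as $\lambda\to\infty$.

*Step 3: making the cells independent.* Put $m_i=(1-t_i)y^{1/\kappa}+t_iy^{1/\tau}$. Then

$$1\le m_i\le\beta\le y,\qquad\tfrac12\sqrt y\,v_i\le m_i\le\sqrt y\,v_i.\tag{10}$$

Let $z_i$ be $z_{\mathcal Y}$, $z_{\mathcal Z}$ or $0$, according as $i$ is in $\mathcal Y$, in $\mathcal Z$ or auxiliary. On $G$,

$$
f_i=\tfrac12+m_i\mathbf 1_U+(1-t_i)z_ih\ \text{ on }[0,1),\qquad f_i=\tfrac12-m_i|U|\ \text{ on }[1,2).
$$

Define a modified Poisson experiment by using these formulas both on and outside $G$, with $|U|$ replaced by $\mathbb E|U|$ in the second one. Note that $\frac12-m_i\mathbb E|U|\ge\frac14$.

The Kullback divergence between Poisson laws with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/\mu'$. Given $(\eta,\zeta)$ in $G$, the divergence between the two experiments is thus at most $12\lambda n\beta^2(|U|-\mathbb E|U|)^2$. By (9) and (10), this has mean at most $24L\lambda\varepsilon$. By Pinsker's inequality, the modification changes each of the two laws by at most

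$$2\varepsilon+\sqrt{12L\lambda\varepsilon}$$

in total variation.

In the modified experiment, the restrictions to the cells $I_k$, $k\in\mathcal T$, and to the rest of the line are independent under both priors. The last restriction has the same law under both.

*Step 4: one cell.* In this step, constants may also depend on $\lambda$ and $\varepsilon$, but not on $c$. Fix $k$, and write $\eta=\eta_k$ and $\zeta=\zeta_k$. Let $\mathbf n=(n_i)$ be the counts of the processes in $I_k$, and let $H=\sum_in_i$. Given $\eta$, the counts are independent Poisson variables with means

$$\mu_i(\eta)=\frac{2L\lambda}D\Big(\frac12+m_i\eta\Big),\qquad\text{and}\quad\sum_i\mu_i(\eta)\le9L\lambda.$$

The law of $(\eta,\mathbf n)$ depends neither on $\zeta$ nor on the hypothesis.

Given $(\mathbf n,\eta,\zeta)$, the points are independent. A point of $\Pi_i$ has density

$$1+\zeta z_iA_i(\eta)\,\delta\psi_{jk},\qquad A_i(\eta)=\frac{1-t_i}{1/2+m_i\eta}\le2,$$

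with respect to the uniform law on $I_k$. This density lies in $[1/2,3/2]$. Let $\Phi_0$ and $\Phi_1$ be the joint densities of the points given $\mathbf n$ alone, under the two hypotheses. Then $\Phi_0\ge2^{-H}$.

Expand the product of the densities over subsets of points. Averaging over $\zeta$ removes the subsets of odd size. By the table in Step 1, a remaining term cancels in $\Phi_1-\Phi_0$ unless its subset contains two distinct points with indices $i\in\mathcal I$ and $l\in\mathcal J$. (In the third row, the subset must contain an odd number of points from each sample.) Writing $\sum'$ for the sum over ordered pairs of such points, we obtain

$$
|\Phi_1-\Phi_0|\le2\|h\|_\infty^2(3/2)^H\sum\nolimits'\mathbb E[A_i(\eta)A_l(\eta)\mid\mathbf n].\tag{11}
$$

For each such pair, $A_i(1)A_l(1)\le1/(m_im_l)$. Bayes' formula also gives

$$
\mathbb P(\eta=0\mid\mathbf n)\le\frac y\varepsilon\,e^{9L\lambda}\prod_{i'}(1+2m_{i'})^{-n_{i'}}\le\frac{Cy}{m_im_l}.
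$$

By (10), it follows that

$$
\mathbb E[A_i(\eta)A_l(\eta)\mid\mathbf n]\le\min\Big\{4,\frac{Cy}{m_im_l}\Big\}\le\frac C{1+v_iv_l}.\tag{12}
$$

There are at most $H^2\le4^H$ pairs. By (11), (12) and the Cauchy–Schwarz inequality, the chi-square divergence in the cell satisfies

$$\chi_k^2\le Cc^4r^4\,\mathbb E\Big[18^H\sum\nolimits'(1+v_iv_l)^{-2}\Big].$$

Given $\eta$, the factorial moment formula for Poisson variables (see [12]) shows that the last expectation equals

$$
18^2\exp\Big(17\sum_i\mu_i(\eta)\Big)\sum_{i\in\mathcal I,\,l\in\mathcal J}\frac{\mu_i(\eta)\mu_l(\eta)}{(1+v_iv_l)^2}.
$$

The exponential is bounded by a constant. Moreover,

$$\mathbb E[\mu_i(\eta)\mu_l(\eta)]\le CD^{-2}(1+m_im_l/y)\le CD^{-2}(1+v_iv_l).$$

Hence, by (8),

$$\chi_k^2\le Cc^4r^4S_{\mathcal I,\mathcal J}(y)/D^2\le Cc^4/D.$$

*Step 5: conclusion.* There are at most $D$ independent cells, so the total chi-square divergence is at most $e^{Cc^4}-1$. The distance between the original laws is therefore at most

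$$2\varphi(\lambda)+4\varepsilon+2\sqrt{12L\lambda\varepsilon}+\sqrt{e^{Cc^4}-1}.$$

Choose $\lambda$ large, then $\varepsilon$ small, then $c$ small. This makes the distance less than $1-\gamma$. $\square$

## 6 Appendix

Throughout the Appendix, HYP-1 holds and the notation is that of Sections 2.1 and 5.1.

**Lemma 6.1.** *For large $n$, each sample contains three disjoint blocks of size $\lfloor n/3\rfloor$ such that, for any blocks $\mathcal I,\mathcal J$ among the six:*

*(a) the eigenvalues of $\Gamma_{\mathcal I}$ are at least $Kn/4$;*

*(b) $N_{\mathcal I}(x)^2\ge\mathcal E/(16\Lambda)$ for all $\Lambda\ge1$ and $1\le x\le\Lambda D^\theta$;*

*(c) $S_{\mathcal I,\mathcal J}(y)\ge\mathcal E/10$ if $D>n$.*

*Proof.* Order a sample by increasing impurity and form consecutive triples, leaving out at most the last two indices. Distribute each triple among the three blocks by an independent uniform permutation.

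The eigenvalues of each expected Gram matrix are at least $(Kn-2)/3$. Since $|\omega(i)|\le1$, the squared Frobenius deviations of the three matrices have total expectation at most $n$. For some realization, all three deviations are thus at most $\sqrt n$. This proves (a) for large $n$.

Let $F\ge0$ be nonincreasing on $[0,1]$. A block $\mathcal I$ contains one index of each triple, so

$$\sum_{i\in\mathcal I}F(t_i)\ge\sum_{1\le b\le n/3}F(t_{3b})\ge\frac13\sum_{i=1}^nF(t_i)-F(0).$$

For $x\le D^\theta$, apply this with $F(t_i)=1/v_i(x)$. Since $F(0)\le\sqrt D\le r_n^2\sqrt{\mathcal E}$, we get $N_{\mathcal I}(x)\ge\sqrt{\mathcal E}/4$ for large $n$. For $D^\theta<x\le\Lambda D^\theta$, use $v_i(x)\le\sqrt\Lambda\,v_i(D^\theta)$. This proves (b).

Applying the same inequality in each of the two indices gives $S_{\mathcal I,\mathcal J}(y)\ge\mathcal E/9-n$. If $D>n$, then $n\le r_n^4\mathcal E$, which proves (c). $\square$

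**Lemma 6.2.** *For $h\in\{1,2\}$ and any array $(c_{ik})$ with finitely many nonzero entries,*

$$\mathrm{Var}\Big(\sum_{i\in\mathcal A_h}\sum_kc_{ik}\xi_{ik}\Big)\le C\sum_{i\in\mathcal A_h}\sum_kc_{ik}^2u_{ik}.$$

*Proof.* By independence, it suffices to consider one block $\mathcal I$. Up to sign, the sum equals $\sum_{l\in\mathcal I}\sum_k(c_{lk}+c'_{lk})\phi_k(W_l)$, where

$$c'_{lk}=\omega(l)^*\Gamma_{\mathcal I}^{-1}z_k,\qquad z_k=\sum_{i\in\mathcal I}c_{ik}(e_1-\omega(i)).$$

We have $|e_1-\omega(i)|\le\sqrt2\,t_i$. Lemma 6.1(a) and the Cauchy–Schwarz inequality give

$$
\sum_l(c'_{lk})^2=z_k^*\Gamma_{\mathcal I}^{-1}z_k\le\frac8{Kn}\Big(\sum_it_i|c_{ik}|\Big)^2\le\frac8K\sum_it_ic_{ik}^2.
$$

Since $t_iu_{lk}\le u_{ik}$ for all $i,l$, it follows that $\sum_l(c'_{lk})^2u_{lk}\le(8/K)\sum_ic_{ik}^2u_{ik}$.

Each point lies in $2L$ cells, and $\mathbb E\phi_k(W_l)^2\le\|\phi\|_\infty^2u_{lk}$. The variance is therefore at most

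$$2L\|\phi\|_\infty^2\sum_{l,k}(c_{lk}+c'_{lk})^2u_{lk}\le C\sum_{i,k}c_{ik}^2u_{ik}.\qquad\square$$

**Lemma 6.3.** *The cell masses satisfy*

$$\|b\|_{\ell_a}\le CD^{1/a}\quad(1\le a\le\kappa),\qquad\|B\|_{\ell_\tau}\le CD^{1/\tau},\tag{13}$$

$$\sum_kb_k^aB_k^{\tau(1-a/\kappa)}\le CD\qquad(a\in\{1,2\},\ a\le\kappa).\tag{14}$$

*The pilot counts satisfy*

$$\mathbb E[\beta X_k]\le B_k,\qquad\mathbb E\big[(\beta X_k)^\tau\mathbf 1\{X_k\ge2\}\big]\le2B_k^\tau,\tag{15}$$

*and, for $0\le a\le1$ and $B_k>0$,*

$$\mathbb E\big[(\beta(1+X_k))^{-a}\big]\le CB_k^{-a},\qquad\mathbb P(X_k\le1)\le C(\beta/B_k)^a.\tag{16}$$

*Proof.* By interpolation with the $L_1$ norm, $p_1$ and $q_1$ have $L_a$ norm at most $R$ for $1\le a\le\kappa$. For $f\ge0$ and finite $a\ge1$, Hölder's inequality gives

$$\Big(D\int_{I_k}f\Big)^a\le(2L)^{a-1}D\int_{I_k}f^a.$$

Summing over $k$ proves (13), and the case $a=\infty$ is immediate. Hölder's inequality for sums then gives (14).

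In a pilot block, each component has total weight between $Kn/4$ and $n$. This follows from Lemma 6.1(a) and $\omega_u(i)\ge\omega_u(i)^2$. Hence $\mu=\mathbb EX_k$ satisfies $KB_k/4\le\beta\mu\le B_k$.

Since $X_k$ is a sum of independent Bernoulli variables,

$$\mathbb E[X_k^2\mathbf 1\{X_k\ge2\}]\le2\,\mathbb E[X_k(X_k-1)]\le2\mu^2,$$

$$\mathbb E\frac1{1+X_k}=\int_0^1\mathbb Ez^{X_k}\,dz\le\int_0^1e^{-\mu(1-z)}\,dz\le\frac1\mu.$$

Jensen's inequality gives (15) and the first part of (16). The second part follows from $\mathbf 1\{X_k\le1\}\le2(1+X_k)^{-a}$. $\square$
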